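# Sequence-Based Control without Time Stamps: Stability and the Price in Packet Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequence-based control with an actuator that cannot tell how late a packet is, and therefore plays each packet from its first entry. The controller measures the state at every step, may stay silent, and receives no acknowledgments. The plant is globally Lipschitz with constant $L$ and exponentially stabilizable. Its input has one unconstrained direction and can be recovered from consecutive states. If the probability of an outage of length $j$ is $O(\lambda^j)$ and $L^m\lambda<1$, then packets of finite length stabilize the $m$-th moment. Delays must be bounded, unless the actuator discards overtaken packets. For linear plants and i.i.d. networks this gives the same stability limit as with time stamps. We then determine what time stamps save. For an exponentially unstable linear plant within this limit, and delays uniform on $\{0,\dots,D\}$, the shortest stabilizing packet has length $\Theta(D)$ with time stamps. Without them it has length $\Theta(D^2)$ if there are no dropouts, and $e^{\Theta(D)}$ if the dropout probability is positive.

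## I. Introduction

In a Networked Control System (NCS), commands may reach the actuator late or not at all. Sequence-Based Control (SBC) responds by sending several future inputs in each packet [2]. Its stability has been studied for dropouts alone [3], for bounded delays [4], [5], and for random delays and dropouts of unbounded support. The last setting is treated by Quevedo and Jurado [1] for non-linear plants without acknowledgments. For linear plants with acknowledgments, Fischer *et al.* derive the optimal controller [6] and bounds on the packet length needed for stability [7].

In these works, delay compensation rests on the actuator knowing the age of a packet, so that it can skip the entries which are out of date. This calls for time stamps and a common time reference. Schemes that send one sequence per possible delay also leave the selection to the actuator; see [8, Sec. 1.1]. Clock offsets have been studied for linear time-invariant controllers [9], and stability criteria are available for several rules of packet selection [10]. We are not aware of results on what the *best* controller can achieve when the actuator has no timing information. One might expect a severe limitation. For an unstable plant, starting a sequence one step late causes an error proportional to the state, and each correction suffers an unknown delay of its own.

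This paper has two main results. Theorem 1 constructs a stabilizing controller for a class of Lipschitz non-linear plants which needs neither time stamps nor acknowledgments. It allows bounded disturbances and correlated dropouts. Packets need no header if delays are bounded, and only a sequence number otherwise. For stabilizable linear plants and i.i.d. networks, it attains the exact limit $\mathrm{sr}(A)^m p_\infty<1$, where $p_\infty$ is the dropout probability. For $m=2$, this limit is familiar from architectures with processing at the receiver [11], [12].

Theorem 2 shows that, for exponentially unstable linear plants, uniform delays and a positive dropout probability, the absence of time stamps forces exponentially longer packets and a doubly exponential cost. These lower bounds hold for all causal controllers, even with acknowledgments. Our construction matches them up to the constant in the exponent.

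Two ingredients of the construction have precedents. Trying candidates in turn, for increasing times, is the idea behind universal adaptive control [13]. Using the plant to return information to the sender is taken from [14].

*Notation:* $\mathbb N_0=\{0,1,\dots\}$, $\mathrm{sr}(A)$ is the spectral radius of $A$, and $|\cdot|$ is any fixed norm. Probability and expectation are $\mathbf{Pr}$ and $\mathbf E$. The symbols $O$, $\Omega$ and $\Theta$ have their usual meaning, with constants that do not depend on $D$.

## II. NCS Architecture

The plant is
$$x(k+1)=f(x(k),u(k))+w(k),\qquad k\in\mathbb N_0, \tag{1}$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb U\subseteq\mathbb R^{n_u}$ and $f(0,0)=0$. The disturbance satisfies $|w(k)|\le\bar w$ for a known $\bar w\ge0$. We treat $x(0)$ and $w$ as deterministic. If they are random and independent of the network, one conditions on them.

**Assumption 1.** There exist $L,c\ge1$ such that, for all $x,x'\in\mathbb R^n$ and $u,u'\in\mathbb U$,
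$$|f(x,u)-f(x',u)|\le L|x-x'|,\qquad c^{-1}|u-u'|\le|f(x,u)-f(x,u')|\le c|u-u'|. \tag{2}$$
The set $\mathbb U$ contains a ray $\{s\bar u:s\ge0\}$ with $|\bar u|=1$. There exist $\kappa\colon\mathbb R^n\to\mathbb U$ and $\rho\in(0,1)$ such that all solutions of $x(j+1)=f(x(j),\kappa(x(j)))$ satisfy $|x(j)|\le c\rho^j|x(0)|$. □

### 1) Network Effects and Buffering

At each time $k$ the controller may send a packet $v=(v_0,\dots,v_{N-1})\in\mathbb U^N$, which arrives at time $k+\tau(k)$. Here $\tau(k)\in\mathbb N_0\cup\{\infty\}$, and $\infty$ denotes a dropout. The process $\tau$ is defined for all $k$ and is not affected by the controller.

We compare three buffers. Each is initially empty, releases one input per sampling period, and applies zero when it has nothing to play.

- The *time-stamped* buffer of [1] applies, at time $k$, entry $k-s$ of the most recently sent packet it has received, where $s$ is the sending time.
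- The *plain* buffer *loads* a packet upon arrival, erasing its previous contents. After a load at time $t$, it applies $u(t+j)=v_j$ until the next load. Among simultaneous arrivals, the one sent last is loaded.
- The *ordered* buffer acts like the plain one, but ignores packets sent earlier than one it has already loaded. This requires sequence numbers but no time reference.

**Assumption 2.** There exist $g\ge1$ and $\lambda\in(0,1)$ such that, for all $k,j\in\mathbb N_0$,
$$\mathbf{Pr}\{\tau(k+i)\ge j-i\ \text{ for } 0\le i<j\mid\tau(0),\dots,\tau(k-1)\}\le g\lambda^j. \tag{3}$$
□

The event in (3) is an outage: none of $j$ consecutive packets arrives during those $j$ steps. Independence is not required.

**Assumption 3.** One of the following holds.

(a) The buffer is plain or ordered, and $\tau(k)\in\{0,\dots,D,\infty\}$ for all $k$.

(b) The buffer is ordered and delays are arbitrary. In this case we put $D=0$ in the design below. □

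### 2) Sequence-Based Controller

The controller decides from $x(0),\dots,x(k)$ whether to transmit at time $k$, and what. It knows the plant model and the constants in the assumptions. It need not know the distribution of $\tau$.

**Remark 1 (Sensor link).** In [1] measurements may also be lost, in which case no packet is sent. This fits our model if each measurement that does arrive carries the missed ones. The controller can then reconstruct its decisions and regard a missed transmission as a dropout. We do not treat sensor dropouts without this provision. □

## III. NCS Design

The controller does not know when its packet will be started, but it can list the possibilities. We build a single packet which serves them one after another. It first steers the plant close to the origin as if the first possibility were true, then pauses, then does the same for the second, and so on. The controller learns from the state which possibility has occurred, and erases the buffer during the corresponding pause. The delay of the erasing packet is harmless as long as it arrives within that pause.

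Fix $m>0$ with $L^m\lambda<1$, and choose $\Lambda>L$ with $\Lambda^m\lambda<1$. Define
$$Q\triangleq\frac{g\Lambda^{m(D+1)}}{1-\Lambda^m\lambda},\qquad c_1\triangleq\frac{c^2(c+L)}{1-\rho}.$$
Let $\varepsilon\in(0,1]$ be the largest number, and $K\ge1$ the smallest integer, such that
$$Q(4\varepsilon)^m\le\tfrac18,\qquad Q\,g\lambda^K(4L^{K+D})^m\le\tfrac18. \tag{4}$$

### 1) The Packet

The packet $v$ will be sent $K$ times, and a late copy restarts it. A *scenario* is a tuple $(t;j_1,\dots,j_q)$ with $0\le q<K$. It describes the following input: zero for $t$ steps, then the first $j_1$ entries of $v$, then the first $j_2$ entries, and so on, and finally an uninterrupted run of $v$.

Start a list with the scenarios $(t)$, $0\le t<K+D$, and put $e_0=0$. Process the list in order. For its $i$-th scenario, let $t_i=t+j_1+\dots+j_q$ be the starting time of the final run, and define
$$\begin{aligned}
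C_i&\triangleq L^{t_i+e_{i-1}}\Big(1+cK\sum_{j<i}U_j\Big),\\
d_i&\triangleq\min\{d\ge K+D:\ cKc_1C_i\le\varepsilon2^{-i}(\Lambda/L)^{d}\},\\
U_i&\triangleq c_1C_iL^{d_i},\\
l_i&\triangleq\min\{l\ge1:\ c\rho^{l}C_iL^{d_i}\le\varepsilon\},\\
e_i&\triangleq e_{i-1}+d_i+l_i,
\end{aligned} \tag{5}$$
where the minima are over integers. In case (b), if $q<K-1$, append to the list the scenarios $(t;j_1,\dots,j_q,j)$ for $1\le j<e_i$. In case (a), append nothing.

The scenarios form a finitely branching forest with finitely many roots and depth at most $K$. The list therefore has finite length $H$. Put $N=e_H$ and $\bar S=\max_i(t_i+e_i)$. None of these numbers depends on the plant state.

Given a state $x_0$, the packet $v$ consists of pause 1, segment 1, pause 2, segment 2, and so on. *Pause* $i$ is a string of $d_i$ zeros. To obtain *segment* $i$, simulate the undisturbed plant from $x_0$ under scenario $i$, until the final run has completed pause $i$. Then apply $\kappa$ for $l_i$ steps and record the inputs.

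**Lemma 1.** The packet is well defined. If $|x_0|\le r$, then the norms of the entries of segment $i$ sum to at most $U_ir$. Under scenario $i$, the undisturbed state at time $t_i+e_i$ has norm at most $\varepsilon r$. In case (a),
$$N\le C^{\,1+D+\log g}, \tag{6}$$
where $C$ depends only on $c,L,\rho,\lambda,\Lambda$ and $m$.

*Proof:* See Appendix A.

### 2) The Transmission Rule

Choose $\delta>0$ such that
$$\delta\Big(1+\frac c\varepsilon\Big)\frac{\Lambda^{\bar S}}{\Lambda-L}\le\varepsilon, \tag{7}$$
and put $r_{\min}=5c(N+2)\bar w/\delta$.

The controller works in cycles, each with a *scale* $r$ that bounds the state at its start. The first scale is $\max(|x(0)|,r_{\min})$. If it is zero, the controller stays silent. With time counted from the start of a cycle, the steps are as follows.

1. Build $v$ from the current state. Choose two *markers* $s_1\bar u$ and $s_2\bar u$, with $s_1,s_2\in(0,\delta r]$. They must lie at distance greater than $2c\bar w$ from each other, from all entries of $v$, and from the second marker of the previous cycle. Replace $v_0=0$ by $s_1\bar u$.
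2. Send $v$ at times $0,\dots,K-1$, and then stay silent.
3. If no copy is loaded before time $K+D$, put $S=K+D$. Otherwise the current scenario is $(t)$, where $t$ is the last time before $K+D$ at which a copy was loaded. Whenever a further copy interrupts the running one after $j$ entries, append $j$ to the scenario. Let $S$ be the first time at which the running copy has played $e_i$ entries, where $i$ is the index of the current scenario.
4. From time $S$ on, send the *stop packet* $(s_2\bar u,0,\dots,0)$ at every step until one is loaded, say at time $S+J-1$.
5. Stay silent for $D$ steps. The next cycle starts at time $T=S+J+D$, with scale $r'=\max(|x(T)|,\varepsilon r,r_{\min})$.

A load at time $k$ is recognized at time $k+1$ through the test
$$|x(k+1)-f(x(k),s_i\bar u)|\le\bar w,\qquad i\in\{1,2\}. \tag{8}$$

## IV. Stability Analysis

We use the notion of stochastic stability in [1] with $\varphi(s)=s^m$, uniformly over the unit ball.

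**Definition 1.** The NCS with $w=0$ is *$m$-stable* if its cost
$$\mathcal J\triangleq\sup_{|x(0)|\le1}\ \sum_{k=0}^\infty\mathbf E\{|x(k)|^m\}$$
is finite. □

The next lemma describes one cycle. Time is counted from its start, and expectations are conditional on all earlier delays. Put $\Gamma\triangleq1+L^{\bar S}(1+cK\sum_{i\le H}U_i)$.

**Lemma 2.** Suppose that Assumptions 1 to 3 hold. Then the markers exist, and (8) recognizes exactly the loads of the cycle's two packets. Moreover, $S\le\bar S$, $|x(k)|\le\Gamma r$ for $k\le S$, and
$$|x(S+j)|\le\Lambda^j\big(|x(S)|+2\varepsilon r\big),\qquad0\le j\le J+D, \tag{9}$$
$$\mathbf E\big\{(|x(S)|+2\varepsilon r)^m\big\}\le\frac{r^m}{4Q}. \tag{10}$$

*Proof:* See Appendix B.

**Theorem 1.** Suppose that Assumptions 1 to 3 hold and that $L^m\lambda<1$. For the controller of Section III, there exist $C'<\infty$ and $\nu>1$ such that
$$\mathbf E\{|x(k)|^m\}\le C'\big(\nu^{-k}|x(0)|^m+\bar w^m\big),\qquad\forall k\in\mathbb N_0. \tag{11}$$
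In particular, for $\bar w=0$ the NCS is $m$-stable. In case (a), both $N$ and $\log\mathcal J$ satisfy a bound of the form (6).

*Proof:* See Appendix C.

A scenario near the end of the list is served only after the state has become very large. This enlarges $C'$, but does not affect the stability condition. The reason is that each pause is chosen after everything that precedes it, and so can be made long enough to outweigh it.

## V. The i.i.d. Case

Now let $\tau$ be i.i.d., with dropout probability $p_\infty$. The probability in (3) equals $\prod_{i<j}\mathbf{Pr}\{\tau(0)>i\}$, and its factors tend to $p_\infty$. Hence Assumption 2 holds for every $\lambda\in(p_\infty,1)$, and Theorem 1 applies whenever $L^mp_\infty<1$. For unconstrained linear plants,
$$x(k+1)=Ax(k)+Bu(k), \tag{12}$$
this gives an exact condition.

**Corollary 1.** Suppose that $(A,B)$ is stabilizable, $\tau$ is i.i.d., and Assumption 3 holds. Then (12) can be made $m$-stable with some finite $N$ if and only if
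$$\mathrm{sr}(A)^m\,p_\infty<1. \tag{13}$$
The condition remains necessary with time stamps and acknowledgments.

*Proof:* With probability $p_\infty^k$ the first $k$ packets are lost and $x(k)=A^kx(0)$. This proves necessity. For sufficiency, the controller stays silent if $\mathrm{sr}(A)<1$. Otherwise, delete dependent columns of $B$ and choose a norm in which $L=\|A\|$ satisfies $L^mp_\infty<1$. Assumption 1 then holds, and Theorem 1 applies. ∎

Thus, under Assumption 3, time stamps do not enlarge the set of stabilizable linear plants. We next ask whether the long packets of Section III can be avoided. The obstruction is that one input sequence cannot keep two different trajectories of an unstable mode close to a few values at the same time.

**Lemma 3.** Let $y_i,y_i'\in\mathbb C$ satisfy $y_i-y_i'=\Delta b^i$ for $0\le i<2h$, where $\Delta\ne0$ and $|b|\ge3$. Then one of the two sequences has $h$ terms whose mutual distances are at least $|\Delta|/4$.

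*Proof:* See Appendix D.

Consider the delay distribution
$$\mathbf{Pr}\{\tau(k)=i\}=\frac{1-p_\infty}{D+1},\qquad i\in\{0,\dots,D\}. \tag{14}$$
Let $N^\star(D)$ be the least packet length for which some controller achieves $m$-stability. Let $\mathcal J^\star(D)$ be the infimum of the cost over all packet lengths and all controllers.

**Theorem 2.** Fix $m>0$, a stabilizable pair $(A,B)$ with $\mathrm{sr}(A)>1$, and $p_\infty$ satisfying (13). For the plant (12) and i.i.d. delays distributed as in (14), the following hold as $D\to\infty$.

| Buffer | Dropouts | $N^\star(D)$ | $\log\mathcal J^\star(D)$ |
|---|---|---|---|
| time-stamped | $p_\infty\ge0$ | $\Theta(D)$ | $\Theta(D)$ |
| plain or ordered | $p_\infty=0$ | $\Theta(D^2)$ | $\Theta(D^2)$ |
| plain or ordered | $p_\infty>0$ | $e^{\Theta(D)}$ | $e^{\Theta(D)}$ |

The upper bounds are attained without acknowledgments. The lower bounds hold for all causal controllers, including randomized ones that are told of all past arrivals.

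*Proof:* See Appendices E and F.

The last two rows can be understood as follows. A packet must provide for $\Omega(D)$ starting times and, by Lemma 3, it can serve only one at a time. Without dropouts, each needs a pause of order $D$. With dropouts, each needs a fixed fraction of all the time that has elapsed, so the pauses grow geometrically. The distinction between bounded and unbounded network effects, which motivated [1], here separates quadratic from exponential length.

**Remark 2 (The time-stamped benchmark).** The first row uses standard arguments and is included for comparison. We do not derive it from [1, Thm. 1]. In the arXiv version, the proof of that result identifies the true state with its prediction, which can fail for delayed packets. For example, take $f(x,u)=2x+u$, $\kappa(x)=-2x$, $N=2$ and $\tau\equiv1$. The condition of that theorem holds, since its quantity $\Omega$ is zero. Yet only the second entry of each packet $(-2x(k),0)$ is applied, so $x(k)=2^kx(0)$. □

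## VI. Examples

**Example 1.** Let $x(k+1)=2x(k)+u(k)$, $x(0)=1$ and $\tau(k)\in\{0,1\}$. Send $(-2,0,-8)$ to a plain buffer at time 0.

If the packet is on time, then $x(1)=0$. The controller sees this and sends a zero packet at time 1. That packet is loaded by time 2, so the entry $-8$ is never applied. If the first packet is late, the controller stays silent and the state runs through $1,2,2,4,0$. In both cases the state reaches the origin exactly and remains there. □

**Example 2.** The plant studied in [1] is
$$f(x,u)=\begin{bmatrix}x_2+u_1\\-\mathrm{sat}(x_1+x_2)+u_2\end{bmatrix},\qquad\mathbb U=\mathbb R\times[-0.8,0.8],$$
with unit saturation and $\kappa(x)=[-x_2\ \ \ 0.8\,\mathrm{sat}(x_1+x_2)]^T$. In the Euclidean norm, Assumption 1 holds with $L=(1+\sqrt5)/2$, $c=1$, $\rho=1/2$ and $\bar u=[1\ \ 0]^T$.

The network used there has delays of at most five steps and an overall dropout probability of $0.145$. Place all these dropouts in the actuator link. Since $0.145L^4<1$, Theorem 1 gives exponential decay of the fourth moment of the undisturbed plant, using packets that contain only input values. □

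## VII. Conclusions

When delays are bounded or overtaken packets are discarded, sequence-based state feedback reaches the stability limit of linear plants over i.i.d. networks without time stamps or acknowledgments. The construction also covers a class of constrained Lipschitz plants and correlated networks. It is not meant for practical use when delays vary widely. Theorem 2 shows that, for uniform delays with dropouts, every other design also needs exponentially long packets and incurs a doubly exponential cost.

Two cases remain open. One is the plain buffer with unbounded delays, where arbitrarily old packets can return. The other is that of delays which are not multiples of the sampling period.

## Appendix

### A. Proof of Lemma 1

By (2),
$$|f(x,u)|\le L|x|+c|u|. \tag{15}$$
Also, $|\kappa(x)|\le c|f(x,\kappa(x))-f(x,0)|\le c(c+L)|x|$. Hence the norms of the inputs generated by $\kappa$ from a state $x$ sum to at most $c_1|x|$.

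We use induction on $i$. Each interrupted run in scenario $i$ is shorter than $e_{i'}$ for some $i'<i$. Up to time $t_i+e_{i-1}$, the scenario therefore uses only segments $1,\dots,i-1$, each at most $K$ times. So segment $i$ is well defined and, by (15), the state at that time has norm at most $C_ir$. After the pause, its norm is at most $C_iL^{d_i}r$. The definitions of $U_i$ and $l_i$ now give the two bounds.

For case (a), put $D'=1+D+\log g$. By (4), the numbers $\log Q$, $\log(1/\varepsilon)$, $K$ and $H=K+D$ are all $O(D')$, and $t_i<H$. The definition of $l_j$ gives
$$U_j\le c_1\rho^{-l_j}. \tag{16}$$
Thus $\log C_i=O(D'+e_{i-1})$. By (5), the same bound holds for $d_i$ and $l_i$. Hence $e_i+D'\le C''(e_{i-1}+D')$ for a constant $C''$. Iterating $H$ times proves (6). ∎

### B. Proof of Lemma 2

*Possible loads.* In case (a), all copies of $v$ that are not lost arrive before time $K+D\le S$. All stop packets that are not lost arrive before $T$.

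In case (b), once a stop packet has been loaded, no copy of $v$ from that cycle or an earlier one can be loaded. Further stop packets of that cycle may be loaded during the next cycle, but only before any packet of the new cycle is loaded.

In both cases, a cycle starts with only zeros in the buffer. The only nonzero input that can come from an earlier cycle is the previous second marker. Its norm is at most $\delta r/\varepsilon$, by step 5. It never interrupts a run of $v$.

*Markers.* Each marker must avoid at most $N+2$ vectors. Each vector excludes an interval of values of $s$ of length at most $4c\bar w$. Since $r>0$ and $\delta r\ge5c(N+2)\bar w$, a choice exists.

If $u(k)=s_i\bar u$, then (8) holds. Every other possible input is farther than $2c\bar w$ from $s_i\bar u$, so (8) fails by (2).

*Up to time $S$.* Since $d_1\ge K+D$, only zeros and markers are applied before time $K+D$. Each copy is loaded at most once. So the scenario tracked in step 3 belongs to the list, and $S\le\bar S$.

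Regard markers and disturbances as additive perturbations of the trajectory in which the markers are replaced by zero. Their size is at most $\eta r$ per step, where $\eta=\delta(1+c/\varepsilon)$. Over $j$ steps, their total effect is at most
$$\eta r\sum_{i<j}L^{i}\le\frac{\eta r\Lambda^j}{\Lambda-L}. \tag{17}$$
By (7), this is at most $\varepsilon r$ for $j\le\bar S$. Together with (15) and Lemma 1, this gives $|x(k)|\le\Gamma r$ for $k\le S$.

If a copy is loaded before time $K+D$, then Lemma 1 gives $|x(S)|\le2\varepsilon r$. Otherwise $|x(S)|\le(L^{K+D}+\varepsilon)r$, and by (3) this case has probability at most $g\lambda^K$. Now (10) follows from (4).

*After time $S$.* Just before any load at time $S$, the buffer contains only zeros or is at the beginning of a pause. A late copy starts at the beginning of pause 1. Therefore no entry of segment $i$ is applied at times $S,\dots,S+d_i-1$. Each entry is applied at most $K$ times. Using (15), (17) and (7),
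$$|x(S+j)|\le L^j|x(S)|+\sum_{i:\,d_i<j}cKU_iL^{j-d_i}r+\varepsilon\Lambda^jr.$$
For $d_i<j$, (5) gives $cKU_iL^{j-d_i}=cKc_1C_iL^j\le\varepsilon2^{-i}\Lambda^j$. This proves (9). ∎

### C. Proof of Theorem 1

The states and the controller's decisions up to time $k$ are functions of $\tau(0),\dots,\tau(k-1)$. So (3) applies at the start of each cycle and at time $S$. Given the past at $S$, we have $\mathbf{Pr}\{J>j\}\le g\lambda^j$. For $\nu\ge1$ with $\nu\Lambda^m\lambda<1$, it follows that
$$\mathbf E\big\{\nu^T\Lambda^{m(J+D)}\,\big|\,\text{past at }S\big\}\le\nu^{\bar S}\,\frac{g(\nu\Lambda^m)^{D+1}}{1-\nu\Lambda^m\lambda}. \tag{18}$$
The right side equals $Q$ at $\nu=1$. Fix $\nu>1$ for which it is at most $2Q$.

By (9), $r'\le\max\{\Lambda^{J+D}(|x(S)|+2\varepsilon r),\,r_{\min}\}$. Given the past at the start of the cycle, Lemma 2 and (18) yield
$$\mathbf E\{\nu^Tr'^m\}\le\tfrac12r^m+2Qr_{\min}^m,\qquad\mathbf E\Big\{\nu^T\max_{k\le T}|x(k)|^m\Big\}\le2Q(\Gamma+2)^mr^m. \tag{19}$$

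Let cycle $i$ start at time $k_i$ with scale $r_i$, where $k_0=0$. Fix $k$ and put $Y_i=\mathbf E\{\nu^{k_i-k}r_i^m\mathbf 1_{k_i\le k}\}$. The first bound in (19) gives
$$Y_{i+1}\le\tfrac12Y_i+2Qr_{\min}^m\,\mathbf E\{\nu^{k_i-k}\mathbf 1_{k_i\le k}\}.$$
The $k_i$ are distinct integers, so
$$\sum_iY_i\le2\nu^{-k}r_0^m+\frac{4Q\nu}{\nu-1}\,r_{\min}^m.$$
On the event $k_i\le k<k_{i+1}$ we have $\nu^{k_{i+1}-k}\ge1$. The second bound in (19) thus gives $\mathbf E\{|x(k)|^m\}\le2Q(\Gamma+2)^m\sum_iY_i$. This proves (11).

For $\bar w=0$, taking $\nu=1$ in (18) gives $\mathbf E\{r_i^m\}\le4^{-i}|x(0)|^m$. Summing the bounds of Lemma 2 over each cycle, we obtain
$$\mathcal J\le\tfrac43(\Gamma+2)^m\Big(\bar S+\frac Q{\Lambda^m-1}\Big).$$
In case (a), $\bar S\le2N$, and $\log\Gamma=O(N)$ by (16). The last claim follows from Lemma 1. ∎

### D. Proof of Lemma 3

We use a cycle argument of a kind familiar from additive combinatorics. Suppose that the claim fails. In each sequence, choose a maximal set of terms with mutual distances at least $|\Delta|/4$, and call them representatives. Each set has at most $h-1$ elements. Every term is at distance less than $|\Delta|/4$ from a representative of its own sequence; assign one to it.

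Form a bipartite multigraph on the two sets, in which edge $i$ joins the representatives of $y_i$ and $y_i'$. It has more edges than vertices, so it contains a cycle. Let $i^*$ be the largest index on this cycle. The cycle has at most $i^*+1\le|b|^{i^*}$ edges.

Along the cycle, the alternating sum of the differences of representatives is zero. The difference for edge $i$ is within less than $|\Delta|/2$ of $\Delta b^i$. The corresponding sum $\sum\pm\Delta b^i$ therefore has modulus less than $|\Delta||b|^{i^*}/2$. But its modulus is at least $|\Delta||b|^{i^*}(1-\sum_{j\ge1}3^{-j})=|\Delta||b|^{i^*}/2$, a contradiction. ∎

### E. Proof of Theorem 2: Time-Stamped Buffer and Upper Bounds

Let $a$ be an eigenvalue of $A$ with $|a|>1$. Choose a left eigenvector $\xi^T$ and a real unit vector $x(0)$ with $\xi^Tx(0)=1$. Then $z=\xi^Tx$ satisfies
$$z(k+1)=az(k)+\xi^TBu(k),\qquad z(0)=1, \tag{20}$$
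and $|z|$ is at most a constant multiple of $|x|$. All lower bounds will be proved for $z$.

For the upper bounds, split $x$ into decoupled components $x_s$ and $x_u$, where $x_s$ corresponds to the eigenvalues inside the unit circle. By stabilizability, $x_u$ can be steered to zero in $n$ steps by inputs linear in $x_u$.

*Time-stamped buffer, lower bounds.* A packet is useless unless its delay is less than $N$. For $N\le D$, we thus have $z(k)=a^k$ with probability at least $(1-N/(D+1))^k$. Stability requires $N>(1-|a|^{-m})(D+1)$.

For any $N$, nothing arrives before time $k\le D$ with probability at least $(1-k/(D+1))^k$. Taking $k$ to be a small fixed fraction of $D$ gives $\mathcal J\ge e^{\Omega(D)}$.

*Time-stamped buffer, upper bounds.* Choose a norm as in Corollary 1, and divide time into frames of length $N>n+D$. At the start of a frame, plan $N-n$ zeros followed by $n$ inputs that steer $x_u$ to zero. At every step of the frame, send the remainder of this plan, padded with zeros.

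The plan is executed unless the first $N-n-D$ packets are all lost. In any event, each input is either the planned one or zero, so $|x_u|$ grows by a factor $O(L^N)$ at most. Over a frame, $\mathbf E\{|x_u|^m\}$ is therefore multiplied by $O(L^{mN}p_\infty^{N-n-D})$. This is at most $1/2$ for some $N=O(D)$. Since $x_s$ is the response of a stable system to these inputs, $\mathcal J\le e^{O(D)}$.

*No time stamps, $p_\infty>0$.* Apply Theorem 1 in case (a), with $\lambda=p_\infty$ and $g=p_\infty^{-D}$.

*No time stamps, $p_\infty=0$.* Send one packet at time 0. Its first entry is $|x(0)|\bar u$, where $B\bar u\ne0$. For $t=0,\dots,D$ in turn, it then contains $n$ inputs which steer $x_u$ to zero if the delay is $t$, followed by $D$ zeros.

The controller finds $t$ as the first time at which $x(t+1)\ne Ax(t)$. It sends a zero packet when the corresponding pause begins. This packet is loaded before any further nonzero entry is applied, and $x_u$ remains zero. Here $N=1+(D+1)(n+D)$. Each of the $D+1$ groups of entries multiplies the largest state over all delays by at most $e^{O(D)}$. Hence $\mathcal J\le e^{O(D^2)}$. ∎

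### F. Proof of Theorem 2: Lower Bounds without Time Stamps

The bounds below are uniform over deterministic controllers, so they extend to randomized ones by conditioning on the random seed. We exhibit network realizations along which $z$ in (20) keeps growing, and whose probability decays too slowly to offset this growth.

*Step 1: Constants.* Let $\chi=|a|^{-m/32}$, and fix an integer $s$ with $|a|^s\ge3$. Put
$$\ell=\lfloor(1-\chi)D/2\rfloor,\qquad M=\lfloor\epsilon D\rfloor,\qquad\omega=8Ms.$$
For a sufficiently small constant $\epsilon>0$ and all large $D$,
$$\omega\le\ell/2,\qquad(1-\omega/\ell)^D\ge\chi^\ell,\qquad1/\ell\ge\chi^\ell,\qquad|a|^{\ell/4}\ge4. \tag{21}$$

If $p_\infty>0$, choose a constant $\theta\in(0,1/4]$ such that $p_\infty^{\theta D}\ge\chi^\ell$ for large $D$, and put $I=2^{\lfloor\theta(M-2)/2\rfloor}-1$. If $p_\infty=0$, put $\theta=0$ and $I=M-2$. We call packets *short* if $N\le(I-2)\ell/2$.

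*Block* $i$ consists of the times $i\ell,\dots,(i+1)\ell-1$. Its *window* $W_i$ consists of the first $\omega$ of them. A trajectory of (20) is *rich* at block $i$ if there are $2M$ times in $W_i$ at which its values have mutual distances at least
$$\sigma_i\triangleq|a|^{i\ell/2}.$$
Otherwise it is *poor* there. The uncontrolled trajectory $a^k$ is rich at every block, as one sees by taking times spaced $s$ apart.

*Step 2: Choosing a starting time.* Let $z$ be rich at block $i$. Fix an input sequence which is zero after its first $N+\ell$ entries. For $t\in W_i$, let $z_t$ be the trajectory which agrees with $z$ up to time $t$, and is then driven by this sequence.

**Claim.** There is a $t\in W_i$ such that, for every $j\le I$, the trajectory $z_t$ is poor at no more than $\theta j$ of the blocks $i+1,\dots,i+j$. If packets are short, $t$ can be chosen so that this holds for every $j$.

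One half of $W_i$, say $\{t_0,\dots,t_0+\omega/2-1\}$, contains $M$ of the $2M$ times that witness richness. Call these $M$ times *candidates*. For two distinct candidates $t,t'$ and every offset $d\ge0$,
$$z_t(t+d)-z_{t'}(t'+d)=a^d\big(z(t)-z(t')\big),\qquad|z(t)-z(t')|\ge\sigma_i. \tag{22}$$

Fix $j\ge1$, and put $d_0=(i+j)\ell-t_0\ge j\ell-\ell/4$. For each of the $4M$ offsets $d=d_0+qs$, $0\le q<4M$, and each candidate $t$, the time $t+d$ lies in $W_{i+j}$. By (21), $\sigma_i|a|^{d_0}/4\ge\sigma_{i+j}$. Lemma 3, with $b=a^s$ and $h=2M$, shows that of any two candidates at least one is rich at block $i+j$. Hence *at each later block, at most one candidate is poor*.

Call a candidate $t$ *bad* if it violates the claimed bound for some $j=j_t\le I$. If $\theta=0$, there are at most $I=M-2$ bad candidates. If $\theta>0$, consider the bad candidates with $2^q\le j_t<2^{q+1}$. Each is poor at more than $\theta2^q$ of the next $2^{q+1}$ blocks, and these sets of blocks are disjoint. So there are at most $2/\theta$ such candidates. Summing over the $\lfloor\theta(M-2)/2\rfloor$ values of $q$ again gives at most $M-2$ bad candidates. In both cases, at least two candidates are not bad. This proves the first assertion.

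For $d\ge N+\ell$ the input is zero, so $z_t(t+d)=a^d\zeta_t$ for some $\zeta_t$. By (22), the numbers $\zeta_t$ have mutual distances at least $\sigma_i$. Thus some candidate which is not bad has $|\zeta_t|\ge\sigma_i/2$. Choose this one.

If packets are short and $j>I$, then $d_0\ge j\ell/2\ge N+\ell$. The values of $z_t$ at the offsets $d_0+qs$ then have mutual distances at least $2|a|^{d_0}|\zeta_t|\ge\sigma_{i+j}$. So $z_t$ is rich at all blocks after $i+I$, which proves the claim.

*Step 3: Assigning packets to blocks.* Generate $\tau(k)$ from a nominal arrival time, uniform on $\{k,\dots,k+D\}$, and an independent loss indicator. Fix an integer $i_*\ge1$. Unless packets are short, we require $2i_*\le I$.

Let $\mathcal E$ be the event that, for each $k<2i_*\ell$, the nominal arrival time lies in a block contained in $\{k+1,\dots,k+D\}$. This excludes at most $2\ell$ values for each $k$, so
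$$\mathbf{Pr}\{\mathcal E\}\ge\chi^{2i_*\ell}. \tag{23}$$

Condition on $\mathcal E$ and on the block to which each such $k$ is assigned. At most $D$ sending times are assigned to any block, and all of them precede that block. Their nominal arrival times are independent and uniform on the block.

Let $X_i$ collect the nominal arrival times and loss indicators assigned to block $i$. The $X_i$ are independent. For $i<2i_*$, the variables $X_0,\dots,X_{i-1}$ determine which of the packets assigned to block $i$ were sent, and their contents. This remains true with acknowledgments.

They also determine the trajectory that would result if nothing were loaded from time $i\ell$ on. We call *block $i$* rich or poor according to this trajectory.

*Step 4: A change of measure.* Define another law $\widetilde{\mathbf{Pr}}$ for $X_0,\dots,X_{2i_*-1}$, one block at a time. Variables not mentioned keep their original law.

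If block $i$ is poor, declare all packets assigned to it lost. The ratio of the original conditional probability of an outcome to the new one is at least $p_\infty^D$.

If block $i$ is rich, draw the loss indicators as usual. Let $\mathcal S$ be the set of packets assigned to the block which were sent and are not lost. For the ordered buffer, remove from $\mathcal S$ those sent earlier than a packet already loaded. If $\mathcal S$ is empty, nothing is loaded in this block.

Otherwise, single out the earliest sent packet of $\mathcal S$. For each of the others, draw an independent lag, uniform on $\{1,\dots,\ell-\omega\}$. Let the first packet arrive at a time $t\in W_i$, and each other packet at $t$ plus its lag. All these times lie in block $i$.

*Since the buffer has no timing information, the input sequence produced from time $t$ on depends on the lags, but not on $t$.* In the absence of later loads, it is zero after $N+\ell$ entries. Choose $t$, as a function of the past, the loss indicators and the lags, by the claim of Step 2.

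The arrival times determine the lags. By (21), the ratio of the original conditional probability to the new one is therefore
$$\ell^{-1}(1-\omega/\ell)^{|\mathcal S|-1}\ge\chi^{2\ell}.$$

All blocks up to and including that of the first load are rich. Apply the claim to each stretch between consecutive blocks containing a load, and to the stretch after the last one. It follows inductively that, on every path of $\widetilde{\mathbf{Pr}}$, at most $\theta i$ of the blocks $0,\dots,i$ are poor, for every $i<2i_*$. In particular, no block is poor if $p_\infty=0$.

*Step 5: The cost.* Let $i_*\le i<2i_*$. By Step 4, the original probability of any value of $(X_0,\dots,X_{i-1})$ is at least $\chi^{2\ell i}\chi^{\ell i}$ times its new probability. The second factor accounts for the poor blocks.

Given these variables, no packet arrives during $W_i$ with probability at least $(1-\omega/\ell)^D\ge\chi^\ell$. If this happens and block $i$ is rich, then $|z(k)|\ge\sigma_i/2$ for some $k\in W_i$. Under the conditioning of Step 3, we therefore have
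$$\sum_{k\in W_i}\mathbf E\{|z(k)|^m\}\ge\chi^{6\ell i_*}\Big(\frac{\sigma_{i_*}}2\Big)^m\,\widetilde{\mathbf{Pr}}\{\text{block }i\text{ is rich}\}.$$

Since $\theta\le1/4$, every path of $\widetilde{\mathbf{Pr}}$ has a rich block $i$ with $i_*\le i<2i_*$. Sum over these $i$, average over the assignments, and use (23). This gives
$$\sum_{k=0}^\infty\mathbf E\{|z(k)|^m\}\ge\chi^{8\ell i_*}\,2^{-m}|a|^{m\ell i_*/2}=2^{-m}|a|^{m\ell i_*/4}. \tag{24}$$

If packets are short, $i_*$ is arbitrary and the cost is infinite. Hence $N^\star(D)>(I-2)\ell/2$. For any packet length we may take $i_*=\lfloor I/2\rfloor$ in (24), so $\log\mathcal J^\star(D)=\Omega(\ell I)$.

Finally, $\ell=\Theta(D)$. Moreover, $I=\Theta(D)$ if $p_\infty=0$, and $I=e^{\Theta(D)}$ if $p_\infty>0$. This proves the remaining lower bounds. ∎
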